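# Global Structure Identifiability of an NDS Through a Core Bounded by Its Rank Deficiencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the subsystem connection matrix (SCM) of a networked dynamic system (NDS) with descriptor subsystems is determined by its transfer function matrix. The subsystems and the NDS are regular, and the SCM is otherwise unconstrained. Let $k$ and $l$ be the total normal rank deficiencies from internal inputs to external outputs and from external inputs to internal outputs. Global identifiability at any given SCM is shown to be equivalent to two rank conditions together with uniqueness in a core problem. The unknown of that problem has size at most $k(l+1)\times l(k+1)$, whatever the number and orders of the subsystems. For rational data and fixed $k,l$, this gives a polynomial time test. It replaces a condition of Zhou and Yin that fails when $kl>0$. If each subsystem has at least one of the two full rank properties, a single rank test is exact at every SCM. If the SCM has at least $k(l+2)$ rows and $l(k+2)$ columns, global identifiability at almost every SCM is decided by rank tests on subsystem pairs. With $k=1$ and $l$ unrestricted, deciding global identifiability at a given SCM is complete for the universal theory of the reals.

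## I. Introduction

In many networked dynamic systems (NDS), the subsystems are well understood while their interactions must be inferred from external signals. Such an inference makes sense only if no other interactions produce the same external behavior. This is hardest to check when both sensors and actuators are scarce.

Two kinds of network models are in common use. In one, nodes are signals and edges are unknown transfer functions. For that model, generic local identifiability has recently been shown not to imply generic global identifiability [5]. In the other, which is studied here, nodes are known subsystems joined by an unknown real subsystem connection matrix (SCM). Two transfer function matrices (TFM) then play a leading role: $G_{yv}$, from internal inputs to external outputs, and $G_{zu}$, from external inputs to internal outputs. Let $k$ be the column rank deficiency of the former and $l$ the row rank deficiency of the latter.

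Specifically, Zhou [2] proves identifiability when $k=l=0$. For subsystems whose coupling outputs are all measured, van Waarde, Tesi and Camlibel [3] give an exact test through the constant kernel of a Kronecker product. Tests on subsystem pairs appear in [2], [3] under related structural restrictions. Zhou and Yin [1, Corollary 1] settle the case $kl=0$ for descriptor subsystems, and the later frequency sampling test of [4] assumes $l=0$. The same boundary occurs in disturbance decoupling by constant measurement feedback. There, Chen et al. [6] describe all solutions when the plant, or a reduced-order system derived from it, has a one-sided invertibility property.

For $kl>0$, the main result of [1], its Theorem 2, states a rank condition. As Remark 2 explains, that condition can never be met, although such an NDS can be identifiable. Corollary 1 of [2] also states a test without rank hypotheses, using only $G_{yv}$ and $G_{zu}$. Section VI shows that these two TFMs do not determine the answer. All comments on [1] and [2] refer to their arXiv versions.

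In this paper, arbitrary $k$ and $l$ are treated for a regular NDS with no a priori information on its SCM.

- Global and local identifiability at any SCM are reduced exactly to two rank conditions and a core whose SCM size is bounded in terms of $k$ and $l$. With rational data, both are decidable in time $f(k,l)$ times a polynomial of fixed degree in the input length.
- The Kronecker product test is proved exact at every SCM when each subsystem has one of the two full rank properties. In [1, Corollary 1], all subsystems must have the same one.
- When the SCM has at least $k(l+2)$ rows and $l(k+2)$ columns, identifiability at almost every SCM is decided on subsystem pairs.
- Already for $k=1$, the SCMs sharing a TFM can reproduce the zero set of any quadratic system vanishing at the origin. Deciding global identifiability is then $\forall\mathbb R$-complete. A completeness result of this type is known for hidden Markov models [7].

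Section II describes the model and gives three lemmas. Section III contains the reduction, and Section IV derives explicit tests from it. Section V shows its limits, Section VI gives two examples, and Section VII concludes. The theorems are proved in an appendix.

The following notation is used. $\mathcal R$ is the real field and $\mathcal F=\mathcal R(\lambda)$. A *real* vector or matrix is one that does not depend on $\lambda$. Ranks, kernels, images and equalities of TFMs are over $\mathcal F$. FNCR and FNRR mean full column and full row rank over $\mathcal F$. As in [3], $\operatorname{cker}M$ is the set of real vectors in $\ker M$. It is the null space of the real matrix obtained by clearing the denominators of $M$ and stacking its coefficients. The symbol $\operatorname{col}$ denotes vertical stacking, $\bar\sigma$ the largest singular value, and $e_i$ a standard basis vector.

## II. Problem Formulation and Preliminaries

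The model is that of [1]. For $i=1,\dots,N$,

$$
\begin{bmatrix}E(i)\delta(x(t,i))\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\begin{bmatrix}A(i)&B(i)\\ C(i)&D(i)\end{bmatrix}
\begin{bmatrix}x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix},
\qquad v(t)=\Phi z(t). \tag{1}
$$

Here $\delta$ is differentiation or the forward shift, $u,y$ are external signals, and $v,z$ are internal signals. The stacked vectors $v(t)$ and $z(t)$ have dimensions $m_v,m_z\ge1$. A subsystem is regular if $\det(\lambda E(i)-A(i))\ne0$, and its TFMs are then

$$
\begin{bmatrix}G_{zv}(i)&G_{zu}(i)\\ G_{yv}(i)&G_{yu}(i)\end{bmatrix}
=D(i)+C(i)(\lambda E(i)-A(i))^{-1}B(i).
$$

Let $G_{\star\#}$ be the block diagonal matrix with blocks $G_{\star\#}(i)$. By [1, Eq. (7)], the NDS is regular exactly for the SCMs in

$$
\mathscr S=\{\Phi\in\mathcal R^{m_v\times m_z}:\det(I-\Phi G_{zv})\neq0\}.
$$

Its TFM is $H(\Phi)=G_{yu}+G_{yv}(I-\Phi G_{zv})^{-1}\Phi G_{zu}$. The following assumption holds throughout.

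**A1)** Every subsystem is regular, the SCM $\Phi_0$ under study belongs to $\mathscr S$, and every element of $\mathscr S$ is a candidate SCM.

We use the TFM form of identifiability, as in [1, Lemma 1] and [3, Proposition 1].

**Definition 1.** The undifferentiable region of $\Phi_0$ is $\mathscr U(\Phi_0)=\{\Phi\in\mathscr S:H(\Phi)=H(\Phi_0)\}$. The NDS is *globally identifiable at* $\Phi_0$ if $\mathscr U(\Phi_0)=\{\Phi_0\}$, and *locally identifiable at* $\Phi_0$ if $\Phi_0$ is isolated in $\mathscr U(\Phi_0)$.

Define

$$
H_{yv}(\Phi)=G_{yv}(I-\Phi G_{zv})^{-1},\quad
H_{zv}(\Phi)=G_{zv}(I-\Phi G_{zv})^{-1},\quad
H_{zu}(\Phi)=(I-G_{zv}\Phi)^{-1}G_{zu}.
$$

The argument is omitted when it is $\Phi_0$. Put

$$
\mathscr K=\ker H_{yv},\qquad \mathscr L=\ker H_{zu}^T,\qquad k=\dim\mathscr K,\qquad l=\dim\mathscr L.
$$

The numbers $k=m_v-\operatorname{rank}G_{yv}$ and $l=m_z-\operatorname{rank}G_{zu}$ do not depend on $\Phi_0$. By *duality* we mean replacing $(G_{yv},G_{zv},G_{zu},G_{yu},\Phi)$ with $(G_{zu}^T,G_{zv}^T,G_{yv}^T,G_{yu}^T,\Phi^T)$. This transposes $H$ and exchanges $\mathscr K$ with $\mathscr L$.

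The first lemma collects standard feedback identities, also used in [1], [2].

**Lemma 1.** For $\Phi_1,\Phi_2\in\mathscr S$,

$$
H(\Phi_1)-H(\Phi_2)=H_{yv}(\Phi_1)(\Phi_1-\Phi_2)H_{zu}(\Phi_2). \tag{2}
$$

Moreover, $\Phi_0+\Delta\in\mathscr S$ if and only if $\det(I-\Delta H_{zv})\ne0$. In that case

$$
H_{yv}(\Phi_0+\Delta)=H_{yv}(I-\Delta H_{zv})^{-1},\qquad H_{zu}(\Phi_0+\Delta)=(I-H_{zv}\Delta)^{-1}H_{zu}.
$$

**Proof:** Eq. (2) follows from

$$
(I-\Phi_1G_{zv})^{-1}\Phi_1-\Phi_2(I-G_{zv}\Phi_2)^{-1}=(I-\Phi_1G_{zv})^{-1}(\Phi_1-\Phi_2)(I-G_{zv}\Phi_2)^{-1}.
$$

The rest follows from $I-(\Phi_0+\Delta)G_{zv}=(I-\Delta H_{zv})(I-\Phi_0G_{zv})$ and its dual. ◇

Consequently $\mathscr U(\Phi_0)=\Phi_0+\mathscr D$, where

$$
\mathscr D=\{\Delta\in\mathcal R^{m_v\times m_z}:\ \det(I-\Delta H_{zv})\ne0,\ \ H_{yv}(I-\Delta H_{zv})^{-1}\Delta H_{zu}=0\}. \tag{3}
$$

For a subspace $\mathscr A\subseteq\mathcal F^n$, let $\mathscr A^{[j]}$ be the span of the derivatives in $\lambda$, of orders $0,\dots,j$, of its elements. By the product rule it suffices to differentiate a basis, so $\dim\mathscr A^{[j]}\le(j+1)\dim\mathscr A$. Also, $(X\mathscr A)^{[j]}=X\mathscr A^{[j]}$ for real $X$. The next lemma is a form of the classical Wronskian argument.

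**Lemma 2.** Let $X\in\mathcal R^{n\times\rho}$, and let $M$ be a rational matrix with $\rho$ rows. If $\operatorname{cker}M^T=\{0\}$, $\operatorname{rank}M\ge\rho-j$ and $\operatorname{im}(XM)\subseteq\mathscr A$, then $\operatorname{im}X\subseteq\mathscr A^{[j]}$.

**Proof:** Let $\mathscr M=\operatorname{im}M$, and suppose $\mathscr M^{[i+1]}=\mathscr M^{[i]}$. This space is then closed under differentiation. Choose a basis matrix for it in which some rows form an identity matrix. The columns of its derivative lie in the space and vanish in those rows, so they are zero. Hence the basis is real. If the space were proper, a nonzero real vector would annihilate $M$, which is excluded.

Thus $\dim\mathscr M^{[i]}$ increases strictly until it reaches $\rho$, and $\mathscr M^{[j]}=\mathcal F^\rho$. Therefore $\operatorname{im}X=(X\mathscr M)^{[j]}\subseteq\mathscr A^{[j]}$. ◇

A pair $(M_1,M_2)$ of rational matrices is said to *pass the Kronecker test* if no nonzero real $\Delta$ satisfies $M_1\Delta M_2=0$. This is the rank condition $\operatorname{cker}(M_2^T\otimes M_1)=\{0\}$ used in [3]. The outcome depends only on $\ker M_1$ and $\ker M_2^T$. A matrix with no rows or no columns is regarded as zero.

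**Lemma 3.** Let $\dim\ker M_1=k$ and $\dim\ker M_2^T=l$. Let the columns of $U$ and $V$ be bases of the real vectors in $(\ker M_1)^{[l]}$ and $(\ker M_2^T)^{[k]}$, respectively. Then $(M_1,M_2)$ passes the Kronecker test if and only if $\operatorname{cker}M_1=\{0\}$, $\operatorname{cker}M_2^T=\{0\}$, and $(M_1U,V^TM_2)$ passes it.

**Proof:** Necessity follows by considering matrices $\Delta$ of rank one and those of the form $U\Psi V^T$.

For sufficiency, let $M_1\Delta M_2=0$, where $\Delta=XY^T$ and the real matrices $X,Y$ have full column rank $\rho\ge1$. Put $M=Y^TM_2$. The matrix $Y$ embeds $\ker M^T$ in $\ker M_2^T$ and preserves real vectors. Hence $\operatorname{rank}M\ge\rho-l$ and $\operatorname{cker}M^T=\{0\}$. By Lemma 2, the columns of $X$ are real combinations of those of $U$. The same argument applies to $Y$ and $V$. Thus $\Delta=U\Psi V^T$ with a real $\Psi\ne0$, a contradiction. ◇

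## III. NDS Structure Identifiability

Unlike the equation in Lemma 3, Eq. (3) is nonlinear in $\Delta$. Nevertheless, the same two subspaces decide whether it has a nonzero solution.

Let the columns of $U\in\mathcal R^{m_v\times p}$ and $V\in\mathcal R^{m_z\times q}$ be bases of $\mathscr K^{[l]}\cap\mathcal R^{m_v}$ and $\mathscr L^{[k]}\cap\mathcal R^{m_z}$. Each kernel is differentiated as many times as the dimension of the other, so

$$
p\le k(l+1),\qquad q\le l(k+1). \tag{4}
$$

The *core* at $\Phi_0$ consists of

$$
\widehat H_{yv}=H_{yv}U,\qquad \widehat H_{zv}=V^TH_{zv}U,\qquad \widehat H_{zu}=V^TH_{zu}.
$$

Its solution set is

$$
\widehat{\mathscr D}=\{\Theta\in\mathcal R^{p\times q}:\ \det(I-\Theta\widehat H_{zv})\ne0,\ \ \widehat H_{yv}(I-\Theta\widehat H_{zv})^{-1}\Theta\widehat H_{zu}=0\}, \tag{5}
$$

with $\widehat{\mathscr D}=\{0\}$ if $pq=0$. The main result is the following.

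**Theorem 1.** Under A1), the NDS is globally identifiable at $\Phi_0$ if and only if

$$
\operatorname{cker}H_{yv}=\{0\},\qquad \operatorname{cker}H_{zu}^T=\{0\} \tag{6}
$$

and $\widehat{\mathscr D}=\{0\}$. It is locally identifiable at $\Phi_0$ if and only if (6) holds and $0$ is isolated in $\widehat{\mathscr D}$.

Moreover, when (6) holds, each nonzero element of $\mathscr D$ has rank between $2$ and $k+l$, and those of least rank have the form $U\Theta V^T$ with $\Theta\in\widehat{\mathscr D}$.

The idea of the proof is as follows. If a solution $\Delta$ lies outside the core, then (6) fails at the competing SCM $\Phi_0+\Delta$. That failure can be used to lower the rank of $\Delta$ while preserving regularity and the TFM.

**Remark 1.** If $kl=0$, the core is empty and only (6) remains, which recovers [1, Corollary 1]. The order of differentiation cannot be lowered in general. Take $l\ge1$ and $G_{zv}=0$, and let $\operatorname{col}\{1,\lambda,\dots,\lambda^l\}$ span both $\ker G_{yv}$ and $\operatorname{im}G_{zu}$. Then $k=1$, (6) holds, and $\mathscr D$ consists of the multiples of $I_{l+1}$. The rank $k+l$ is attained, while $\mathscr K^{[l-1]}$ has dimension only $l$.

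**Remark 2.** In the notation of [1], Eqs. (10) and (11) of that paper give

$$
X(\lambda)-\Phi_0Y(\lambda)=(I-\Phi_0G_{zv})V_{yv}^{-T}\Omega.
$$

This matrix is square and nonsingular. The matrix required to have full column rank in [1, Theorem 2] therefore has no rows, and that theorem declares every NDS with $kl>0$ unidentifiable. Section VI exhibits both identifiable and unidentifiable networks with $k=l=1$.

By (4), the nonlinear part of the problem grows only with $k$ and $l$. In the language of parameterized complexity, this leads to fixed-parameter tractability.

**Theorem 2.** Assume A1), and let the subsystem matrices and $\Phi_0$ have rational number entries of total bit length $L$. Global and local identifiability at $\Phi_0$ can be decided deterministically in $f(k,l)L^c$ bit operations, where $f$ is a computable function and $c$ is an absolute constant.

The core can also be solved by linear algebra, however large it is, under the following assumption.

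**A2)** There is an $F\in\mathcal R^{q\times p}$ such that $\ker\widehat H_{yv}\subseteq\ker(\widehat H_{zv}-F)$ or $\ker\widehat H_{zu}^T\subseteq\ker(\widehat H_{zv}-F)^T$.

Each alternative is a system of linear equations in $F$.

**Theorem 3.** Under A1) and A2), the following are equivalent.

1. The NDS is globally identifiable at $\Phi_0$.
2. The NDS is locally identifiable at $\Phi_0$.
3. $(H_{yv},H_{zu})$ passes the Kronecker test.

Assumption A2) is trivial when $kl=0$. It holds with $F=0$ when $\ker G_{yv}\subseteq\ker G_{zv}$, which covers [3, Theorem 2] and the two structured situations of [2]. Since it constrains only the core, it also holds much more widely, as the next section shows.

## IV. Some Particular Situations

To relate the core to individual subsystems, define

$$
S_i=\begin{bmatrix}G_{yv}(i)&0\\ -G_{zv}(i)&I\end{bmatrix},\qquad
T_i=\begin{bmatrix}I&0\\ G_{zv}(i)&G_{zu}(i)\end{bmatrix}.
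$$

Define $S$ and $T$ in the same way from the block diagonal TFMs. The spaces

$$
\mathscr Q=\ker S=\{\operatorname{col}\{a,G_{zv}a\}:G_{yv}a=0\},\qquad
\mathscr P=\ker T^T=\{\operatorname{col}\{-G_{zv}^Tb,b\}:G_{zu}^Tb=0\}
$$

have dimensions $k$ and $l$ and do not depend on the SCM. With $\Pi=[I\ \ {-\Phi_0}]$ and $\Gamma=\operatorname{col}\{\Phi_0,I\}$, we have $\Pi\mathscr Q=\mathscr K$ and $\Gamma^T\mathscr P=\mathscr L$. More precisely, each $a\in\mathscr K$ is the image under $\Pi$ of

$$
\tilde a=\operatorname{col}\{I,G_{zv}\}(I-\Phi_0G_{zv})^{-1}a=\operatorname{col}\{a,0\}+\Gamma H_{zv}a\ \in\mathscr Q. \tag{7}
$$

In the first situation, each subsystem is either fully measured or fully excited, and the choice may vary across the network.

**Corollary 1.** Assume A1). Suppose that for each $i$, $G_{yv}(i)$ is of FNCR or $G_{zu}(i)$ is of FNRR. Then the three statements of Theorem 3 are equivalent at every $\Phi_0\in\mathscr S$.

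**Proof:** Let $J$ be the diagonal zero-one matrix of order $m_v+m_z$ that selects the internal inputs and outputs of the subsystems whose $G_{yv}(i)$ is of FNCR. Then $J\mathscr Q=\{0\}$. All other subsystems have $G_{zu}(i)$ of FNRR, so $\mathscr P\subseteq\operatorname{im}J$.

It follows that $\mathscr L\subseteq\operatorname{im}(\Gamma^TJ)$. The latter space is closed under differentiation, so $V=\Gamma^TJZ$ for some real $Z$. For $\alpha\in\ker\widehat H_{yv}$, apply (7) to $a=U\alpha$:

$$
0=Z^TJ\tilde a=Z^TJ\operatorname{col}\{U,0\}\alpha+\widehat H_{zv}\alpha.
$$

Hence A2) holds with $F=-Z^TJ\operatorname{col}\{U,0\}$. ◇

In the second situation, a subsystem may lack both properties, but the NDS is large compared with its deficiencies. Put

$$
\kappa=\dim\mathscr Q^{[l+1]}=\sum_i\dim(\ker S_i)^{[l+1]},\qquad
\nu=\dim\mathscr P^{[k+1]}=\sum_i\dim(\ker T_i^T)^{[k+1]}.
$$

Then $\kappa\le k(l+2)$ and $\nu\le l(k+2)$.

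**Theorem 4.** Assume A1).

(a) If $\kappa\le m_v$ or $\nu\le m_z$, the following are equivalent:

1. global identifiability at almost every SCM;
2. local identifiability at almost every SCM;
3. $(H_{yv}(\Phi),H_{zu}(\Phi))$ passes the Kronecker test for some $\Phi\in\mathscr S$.

(b) If $\kappa\le m_v$ and $\nu\le m_z$, these statements hold if and only if $(S_i,T_j)$ passes the Kronecker test for all $i,j\in\{1,\dots,N\}$.

In particular, (b) applies whenever $m_v\ge k(l+2)$ and $m_z\ge l(k+2)$.

No genericity is required of the subsystems. The proof also locates the exceptional SCMs: the pairwise test is exact at every $\Phi_0\in\mathscr S$ for which $\Pi$ is injective on $\mathscr Q^{[l+1]}$ and $\Gamma^T$ is injective on $\mathscr P^{[k+1]}$.

**Remark 3.** Suppose each subsystem has one internal input, one internal output and a nonconstant $g_i=G_{zv}(i)$. Call it unmeasured if $G_{yv}(i)=0$, and unexcited if $G_{zu}(i)=0$. Here $\kappa\le2k$ and $\nu\le2l$. Thus (b) applies if at most half of the subsystems are unmeasured and at most half are unexcited.

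A pair can fail only if $i$ is unmeasured and $j$ is unexcited, and its equation is then $[-g_i\ \ 1]\Delta\operatorname{col}\{1,g_j\}=0$. Such an NDS is therefore globally identifiable at almost every SCM exactly when $1,g_i,g_j,g_ig_j$ are linearly independent over $\mathcal R$ for all these pairs.

In the third situation, the whole undifferentiable region is explicit even without A2).

**Corollary 2.** Assume A1), (6) and $k=l=1$. If $p<2$ or $q<2$, the NDS is globally identifiable at $\Phi_0$. Otherwise, $\ker\widehat H_{yv}$ and $\ker\widehat H_{zu}^T$ are spanned by nonzero vectors $\alpha,\beta\in\mathcal F^2$. The elements of $\mathscr U(\Phi_0)$ other than $\Phi_0$ are then the matrices $\Phi_0+U\Xi^{-1}V^T$, where $\Xi\in\mathcal R^{2\times2}$ satisfies

$$
\beta^T\Xi\alpha=\beta^T\widehat H_{zv}\alpha,\qquad \det\Xi\ne0,\qquad\det(\Xi-\widehat H_{zv})\ne0. \tag{8}
$$

**Proof:** By Theorem 1, every nonzero element of $\mathscr D$ has rank $2$ and equals $U\Theta V^T$. This forces $p=q=2$ and $\det\Theta\ne0$.

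If $p=q=2$, then $\operatorname{im}U=\mathscr K^{[1]}\supseteq\mathscr K$, and dually for $V$. So both kernels are lines, and $\operatorname{im}\widehat H_{zu}=\ker\beta^T$. With $\Xi=\Theta^{-1}$, Eq. (5) says that $\Xi-\widehat H_{zv}$ is invertible and maps the line spanned by $\alpha$ onto $\ker\beta^T$. This is (8). ◇

## V. Undifferentiable Regions and Verification Complexity

Theorem 2 gives polynomial time when both deficiencies are bounded. This section shows that a positive bound on only one of them does not suffice, unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.** Let $f_1,\dots,f_s$ be real polynomials of degree at most two in $n\ge1$ variables, all vanishing at the origin. In either time setting, there is an NDS with the following properties.

- It consists of one stable, strictly proper state space subsystem, with one external input, one external output, $m_v=2$ and $k=1$.
- A linear map sends $\mathscr U(0)$ bijectively onto $\{w\in\mathcal R^n:f_1(w)=\dots=f_s(w)=0\}$, and its inverse on this set is polynomial.

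For rational coefficients, the NDS can be constructed in polynomial time.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals. The class $\forall\mathbb R$ consists of their complements and contains coNP. Deciding whether integer polynomials of degree at most two have a common real zero is $\exists\mathbb R$-complete [9].

**Corollary 3.** For rational data satisfying A1), deciding global identifiability at a given SCM is $\forall\mathbb R$-complete. It remains hard when $k=1$ and local identifiability at that SCM is guaranteed. Deciding local identifiability is coNP-hard, also when $k=1$.

**Proof:** Let $m_x$ be the total state dimension. Apply Cramer's rule to the pencil of (1) in the variables $(x,z)$. Each entry of $H(\Phi)$ is a polynomial divided by the determinant of this pencil, both of degree at most $m_x$. So $\Phi\in\mathscr U(\Phi_0)$ exactly when there are $2m_x+1$ distinct real points at which both pencils are invertible and the two TFMs agree. Taking $\Phi\ne\Phi_0$, these points and the inverses as unknowns expresses unidentifiability by an existential sentence of polynomial length.

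For hardness, let $h_1,\dots,h_s$ be integer polynomials of degree at most two. Apply Theorem 5 to

$$
t^2-t,\qquad tw_i-w_i\quad(1\le i\le n),\qquad h_r(w)+(t-1)h_r(0)\quad(1\le r\le s).
$$

Their common zeros are the origin and the points $(1,w)$ with all $h_r(w)=0$. The origin is always isolated. It is the only zero exactly when the $h_r$ have no common real zero.

For the last claim, take integers $c_1,\dots,c_n$ and use the polynomials $w_i^2-w_1^2$ and $\sum_ic_iw_i$. Their zero set is a cone. The origin is isolated exactly when no choice of signs gives $\sum_i\pm c_i=0$. This is the complement of the NP-complete partition problem [10]. ◇

Consider a class of networks specified by upper bounds, possibly infinite, on $k$ and $l$. Global identifiability at a given SCM is decidable in polynomial time if one bound is zero or both are finite. By Corollary 3 and duality, it is $\forall\mathbb R$-complete in every other case.

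## VI. Numerical Examples

Both examples are in discrete time, with $\omega=\lambda^{-1}$ and $G_{yu}=0$.

**Example 1.** Let the first subsystem have

$$
G_{yv}(1)=[\omega\ \ {-\omega^2}],\qquad G_{zu}(1)=\begin{bmatrix}\omega\\-\omega^3\end{bmatrix},\qquad G_{zv}(1)=\begin{bmatrix}0&0\\0&g\end{bmatrix},
$$

where $g=\omega+\omega^2+\gamma\omega^4$ and $\gamma\in\mathcal R$. Add any number of strictly proper subsystems having both full rank properties. Then $k=l=1$, and $\mathscr K$ and $\mathscr L$ are spanned by

$$
\omega e_1+e_2-g\Phi_0e_2\qquad\text{and}\qquad\omega^2e_1+e_2-g\Phi_0^Te_2.
$$

Each of the sets $\{1,\omega,g\}$ and $\{1,\omega^2,g\}$ is independent over $\mathcal R$, so (6) always holds. If $\Phi_0e_2$ or $\Phi_0^Te_2$ lies outside the span of $e_1,e_2$, the corresponding kernel is contained in no plane with a real basis. Then $p<2$ or $q<2$, and the NDS is globally identifiable at $\Phi_0$.

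Suppose instead that the second row and column of $\Phi_0$ vanish. Take $[e_1\ e_2]$ for both $U$ and $V$, with $\alpha=\operatorname{col}\{\omega,1\}$ and $\beta=\operatorname{col}\{\omega^2,1\}$. The equation in (8) becomes

$$
\Xi_{11}\omega^3+\Xi_{12}\omega^2+\Xi_{21}\omega+\Xi_{22}=\omega+\omega^2+\gamma\omega^4.
$$

For $\gamma\ne0$ it has no solution, so global identifiability holds. For $\gamma=0$,

$$
\mathscr U(\Phi_0)=\{\Phi_0,\ \Phi_0+e_1e_2^T+e_2e_1^T\}.
$$

Thus the region need not be affine, and local identifiability need not be global, contrary to [1, Remark 1] and the discussion after it.

By Lemma 3, the Kronecker test is passed here for every $\gamma$, because $[1\ \ {-\omega}]\Psi\operatorname{col}\{1,-\omega^2\}=0$ forces $\Psi=0$. For the same reason, when $N=1$, replacing $g$ by zero makes $\Phi\mapsto H(\Phi)$ injective. Hence no exact criterion can ignore $G_{zv}$.

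**Example 2.** Let $N=1$, $G_{yv}=G_{zu}^T=[\omega\ \ \omega^2]$ and $G_{zv}=\operatorname{diag}\{0,\omega^3\}$. For $\Phi=[\phi_{ij}]$,

$$
H(\Phi)=\omega^2\,\frac{\phi_{11}+(\phi_{12}+\phi_{21})\omega+\phi_{22}\omega^2-\omega^3\det\Phi}{1-\phi_{22}\omega^3}.
$$

The first four Taylor coefficients of the fraction are $\phi_{11}$, $\phi_{12}+\phi_{21}$, $\phi_{22}$ and $\phi_{12}\phi_{21}$. Hence $\mathscr U(\Phi)=\{\Phi,\Phi^T\}$. The NDS is locally identifiable everywhere, but globally identifiable only at symmetric SCMs.

Here $m_v=m_z=2$ and $\kappa=\nu=3$, so the inequalities in Theorem 4(a) cannot be relaxed by one. At $\Phi_0=0$ the NDS is globally identifiable, although a skew-symmetric $\Delta$ violates the Kronecker test. Together, the two examples show that without A2) this test is neither sufficient nor necessary.

## VII. Concluding Remarks

For a regular NDS with an unconstrained SCM, identifiability at a given SCM has been reduced to two rank conditions and a core with at most $kl(k+1)(l+1)$ unknowns. The reduction gives a polynomial time test for bounded deficiencies. It also gives exact rank tests for networks that mix fully measured and fully excited subsystems and, at almost every SCM, for networks that are large compared with their deficiencies.

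If the SCM is known to lie in a smaller set, the conditions at a given SCM remain sufficient but need not be necessary. The rank lowering step may leave that set, and finding an exact reduction under such information is left open.

## Appendix: Proof of Some Technical Results

**Proof of Theorem 1:** We have $\det(I-U\Theta V^TH_{zv})=\det(I-\Theta\widehat H_{zv})$. When this is nonzero, $(I-U\Theta V^TH_{zv})^{-1}U=U(I-\Theta\widehat H_{zv})^{-1}$. Therefore

$$
U\Theta V^T\in\mathscr D\iff\Theta\in\widehat{\mathscr D}. \tag{A1}
$$

If (6) fails, there are arbitrarily small real $\Delta$ of rank one with $H_{yv}\Delta=0$ or $\Delta H_{zu}=0$. A small $\Delta$ satisfies $\det(I-\Delta H_{zv})\ne0$, as is seen by evaluating at a point that is not a pole. Since $(I-\Delta H_{zv})^{-1}\Delta=\Delta(I-H_{zv}\Delta)^{-1}$, these matrices belong to $\mathscr D$. Together with (A1), this proves necessity in both statements.

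From now on assume (6). Let $0\ne\Delta\in\mathscr D$ and $\Phi=\Phi_0+\Delta$. Write $\Delta=XY^T$ with real $X,Y$ of full column rank $\rho$, and put

$$
\Lambda=Y^TH_{zv}X,\qquad W=(I-\Lambda)^{-1}.
$$

The inverse exists because $\det(I-\Lambda)=\det(I-\Delta H_{zv})$. By Lemma 1,

$$
M_1:=H_{yv}(\Phi)X=H_{yv}XW,\qquad M_2:=Y^TH_{zu}(\Phi)=WY^TH_{zu}.
$$

The equation in (3) reads $H_{yv}XWY^TH_{zu}=0$. Thus

$$
\operatorname{im}(XM_2)\subseteq\mathscr K,\qquad\operatorname{im}(YM_1^T)\subseteq\mathscr L. \tag{A2}
$$

The matrix $X$ embeds $\ker(H_{yv}X)$ in $\mathscr K$, and $Y$ embeds $\ker(H_{zu}^TY)$ in $\mathscr L$. Hence

$$
\operatorname{rank}M_1\ge\rho-k,\qquad\operatorname{rank}M_2\ge\rho-l. \tag{A3}
$$

By (A2), $\operatorname{rank}M_2\le k$, so $\rho\le k+l$. If $\rho=1$, then $W$ is a nonzero scalar, and $H_{yv}X=0$ or $Y^TH_{zu}=0$. This contradicts (6), so $\rho\ge2$. There are now three cases.

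*Case 1: $\operatorname{cker}M_1=\{0\}$ and $\operatorname{cker}M_2^T=\{0\}$.* Lemma 2, (A2) and (A3) give $\operatorname{im}X\subseteq\mathscr K^{[l]}$ and $\operatorname{im}Y\subseteq\mathscr L^{[k]}$. As $X$ and $Y$ are real, $\Delta=U\Theta V^T$ for a real $\Theta$. By (A1), $\Theta\in\widehat{\mathscr D}$.

*Case 2: $\operatorname{cker}M_2^T\ne\{0\}$.* A change of the factorization multiplies $M_2$ on the left by an invertible real matrix, so we may assume $X^TX=I$. Choose a real unit vector $w$ with $w^TM_2=0$. For real $\xi$ with $w^T\xi=1$, set

$$
\Delta_\xi=X(I-\xi w^T)Y^T.
$$

This matrix has rank $\rho-1\ge1$. Using $I+\Lambda W=W$, we obtain

$$
\det(I-\Delta_\xi H_{zv})=\det(I-\Lambda+\xi w^T\Lambda)=\det(I-\Lambda)\,(1+w^T\Lambda W\xi)=\det(I-\Lambda)\,w^TW\xi.
$$

The row $w^TW$ is nonzero, and every neighborhood of $w$ in the hyperplane $w^T\xi=1$ spans $\mathcal R^\rho$. So there are vectors $\xi$ arbitrarily close to $w$ with $\Phi_0+\Delta_\xi\in\mathscr S$. For these, (2) gives

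$$
H(\Phi_0+\Delta_\xi)-H(\Phi)=-H_{yv}(\Phi_0+\Delta_\xi)X\xi w^TM_2=0.
$$

Thus $\Delta_\xi\in\mathscr D$. In addition, $\bar\sigma(\Delta_\xi)\le\bar\sigma(I-\xi w^T)\bar\sigma(\Delta)\le2\bar\sigma(\Delta)$ when $\xi$ is close to $w$.

*Case 3: $\operatorname{cker}M_1\ne\{0\}$.* This is dual to Case 2.

Cases 2 and 3 produce a nonzero element of $\mathscr D$ of smaller rank. Hence a nonzero element of least rank falls under Case 1. Moreover, starting from any nonzero $\Delta\in\mathscr D$, fewer than $k+l$ steps lead to a nonzero $\Theta\in\widehat{\mathscr D}$ with

$$
\bar\sigma(U\Theta V^T)\le2^{k+l}\bar\sigma(\Delta).
$$

Since the linear map $\Theta\mapsto U\Theta V^T$ is injective, both sufficiency statements follow. ◇

**Proof of Theorem 2:** Represent matrices over $\mathbb Q(\lambda)$ by integer polynomial matrices with a common denominator. Products, inverses and kernel bases are computable in polynomial time. For the last two one may use fraction-free elimination, whose intermediate entries are minors of polynomial degree and bit length. Constant kernels are computable by linear algebra over $\mathbb Q$.

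Compute $H_{yv}$, $H_{zv}$, $H_{zu}$ and a polynomial basis of $\mathscr K$. Its derivatives up to order $l\le m_z$ span $\mathscr K^{[l]}$. Compute a matrix whose kernel is this space, and take $U$ from its constant kernel. Obtain $V$ dually. Only a fixed number of polynomial time stages is involved. Thus (6) is checked and the core is constructed in $L^{O(1)}$ operations. If $pq=0$, we are done.

Otherwise, let $d(\lambda)$ be a common denominator of the core, and put $\bar H_{\star\#}=d\widehat H_{\star\#}$. Then $\Theta\in\widehat{\mathscr D}$ if and only if

$$
\bar H_{yv}\operatorname{adj}(dI-\Theta\bar H_{zv})\Theta\bar H_{zu}=0,\qquad\det(dI-\Theta\bar H_{zv})\ne0.
$$

Expand these expressions in $\lambda$ and the entries of $\Theta$. By (4), this costs a function of $k,l$ times $L^{O(1)}$. The coefficients of the powers of $\lambda$ form two families of polynomials of degree at most $p$ in $pq$ variables. Membership means that all polynomials of the first family vanish and some polynomial of the second does not.

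Replace each family by a maximal linearly independent subfamily. This does not change the condition, and leaves at most $\binom{pq+p}{p}$ polynomials in each.

The assertions that $\widehat{\mathscr D}=\{0\}$ and that $0$ is isolated in $\widehat{\mathscr D}$ are now first-order sentences over the reals. Their numbers of variables and atoms, and their degrees, are bounded in terms of $k,l$. By Renegar's theorem [8], such a sentence is decidable in a number of bit operations bounded by a computable function of these quantities times a fixed polynomial in the coefficient bit length. Theorem 1 now gives the result. ◇

**Proof of Theorem 3:** By Theorem 1 and Lemma 3, each of the three statements implies (6), so assume (6). If $pq=0$, all three hold. Otherwise, by duality, assume the first alternative in A2). By Lemma 3, Statement 3 says that

$$
\widehat H_{yv}\Psi\widehat H_{zu}=0 \tag{A4}
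$$

has no nonzero real solution. Statement 1 clearly implies Statement 2.

*2 implies 3.* Suppose (A4) has a nonzero solution $\Psi$, which can be scaled to be arbitrarily small. Set $\Theta=(I+\Psi F)^{-1}\Psi$ and $M=\Psi\widehat H_{zu}$. Since $\widehat H_{yv}M=0$, A2) gives $\widehat H_{zv}M=FM$. Hence

$$
(I-\Theta\widehat H_{zv})M=(I-\Theta F)M=(I+\Psi F)^{-1}M=\Theta\widehat H_{zu}.
$$

For small $\Psi$, the matrix $I-\Theta\widehat H_{zv}$ is invertible, so $\Theta$ is a small nonzero element of $\widehat{\mathscr D}$. By Theorem 1, local identifiability fails.

*3 implies 1.* Let $\Theta\in\widehat{\mathscr D}$ and $M=(I-\Theta\widehat H_{zv})^{-1}\Theta\widehat H_{zu}$. Again $\widehat H_{yv}M=0$ and $\widehat H_{zv}M=FM$, so

$$
(I-\Theta F)M=\Theta\widehat H_{zu}.
$$

Suppose a real $w$ satisfies $w^T(I-\Theta F)=0$. Then $w^T\Theta V^TH_{zu}=0$. By (6) and the full column rank of $V$, we get $w^T\Theta=0$, and hence $w^T=w^T\Theta F=0$. So $I-\Theta F$ is invertible.

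The matrix $\Psi=(I-\Theta F)^{-1}\Theta$ satisfies $\Psi\widehat H_{zu}=M$ and therefore solves (A4). Thus $\Psi=0$ and $\Theta=0$, and Theorem 1 applies. ◇

**Proof of Theorem 4:** *Step 1: one injectivity condition.* Suppose $\Pi$ is injective on $\mathscr Q^{[l+1]}$. Then it maps $\mathscr Q^{[l]}$ bijectively onto $\mathscr K^{[l]}$. If $c\in\mathscr Q^{[l]}$ and $\Pi c$ is real, the derivative of $c$ lies in $\mathscr Q^{[l+1]}\cap\ker\Pi=\{0\}$, so $c$ is real.

Consequently $U=\Pi\widetilde U$, where the columns of $\widetilde U$ form a basis of the real vectors in $\mathscr Q^{[l]}$. For the same reason,

$$
\operatorname{cker}H_{yv}=\{0\}\iff\operatorname{cker}S=\{0\}. \tag{A5}
$$

Let $\alpha\in\ker\widehat H_{yv}$ and $a=U\alpha$. The vectors $\widetilde U\alpha$ and $\tilde a$ of (7) lie in $\mathscr Q^{[l]}$ and have the same image under $\Pi$, so they are equal. Their last $m_z$ entries give $H_{zv}U\alpha=[0\ \ I]\widetilde U\alpha$. Hence A2) holds with $F=V^T[0\ \ I]\widetilde U$.

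This also shows $\widetilde U\alpha\in\mathscr Q$. Conversely, $\widetilde U\alpha\in\mathscr Q$ implies $U\alpha\in\mathscr K$. Therefore

$$
\ker\widehat H_{yv}=\ker(S\widetilde U). \tag{A6}
$$

Dually, suppose $\Gamma^T$ is injective on $\mathscr P^{[k+1]}$. Then the second alternative of A2) holds, and $V=\Gamma^T\widetilde V$ for a basis matrix $\widetilde V$ of the real vectors in $\mathscr P^{[k]}$. Moreover,

$$
\operatorname{cker}H_{zu}^T=\{0\}\iff\operatorname{cker}T^T=\{0\},\qquad \ker\widehat H_{zu}^T=\ker(T^T\widetilde V). \tag{A7}
$$

*Step 2: both injectivity conditions.* Apply Lemma 3 to $(H_{yv},H_{zu})$ and to $(S,T)$. By (A5)–(A7), one pair passes the Kronecker test if and only if the other does. When rows and columns are grouped by subsystem, $S$ and $T$ become block diagonal. The equation $S\Delta T=0$ then splits into the independent equations $S_i\Delta_{ij}T_j=0$. By Theorem 3, the pairwise test is exact at $\Phi_0$.

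*Step 3: almost every SCM.* Suppose $\kappa\le m_v$. Let $Q(\lambda)$ be a polynomial basis matrix of $\mathscr Q^{[l+1]}$, and choose a real $\lambda_0$ at which it has rank $\kappa$. There is a real $m_v\times(m_v+m_z)$ matrix $[\Pi_1\ \ \Pi_2]$, with $\Pi_1$ square, whose product with $Q(\lambda_0)$ has rank $\kappa$. After a small perturbation, $\Pi_1$ is invertible.

Taking $\Phi_0=-\Pi_1^{-1}\Pi_2$ shows that some $\kappa\times\kappa$ minor of $[I\ \ {-\Phi_0}]Q(\lambda_0)$ is a nonzero polynomial in $\Phi_0$. So the first injectivity condition holds almost everywhere. Dually, the second holds almost everywhere if $\nu\le m_z$. The set $\mathscr S$ also has full measure, since its complement is an algebraic set not containing $0$.

Finally, multiply $H_{zu}^T\otimes H_{yv}$ by $\det(I-\Phi_0G_{zv})^2$ and by a suitable fixed polynomial in $\lambda$. The result is polynomial in $(\lambda,\Phi_0)$. On $\mathscr S$, the Kronecker test is thus a full column rank condition on a matrix polynomial in $\Phi_0$. It holds either nowhere or almost everywhere.

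Part (a) now follows from Step 1 and Theorem 3, and part (b) from Step 2. ◇

**Proof of Theorem 5:** Write $f_r(w)=\sum_ic_{ri}w_i+\sum_{i,j}c_{rij}w_iw_j$. Put $d=n^2+n$, with $\zeta=\lambda$ in discrete time and $\zeta=\lambda+1$ in continuous time. As in Kronecker substitution, different products will be stored in different powers of $\zeta$.

Let $\mathscr A$ be the real vector space of polynomials

$$
a=\sum_{i=1}^nw_i\zeta^{i-1}+\sum_{i,j=1}^n\theta_{ij}\zeta^{i-1+nj}+\sum_{i=1}^n\xi_i\zeta^{d+i-1} \tag{A8}
$$

subject to $\sum_ic_{ri}\xi_i+\sum_{i,j}c_{rij}\theta_{ij}=0$ for every $r$. The exponents in (A8) are distinct. The three sums occupy the ranges $[0,n-1]$, $[n,d-1]$ and $[d,d+n-1]$.

Define the linear map $\eta(a)=\sum_j\xi_j\zeta^{nj}$. Then $\deg\eta(a)\le n^2<d$, and $\eta(a)=0$ if $\deg a<d$. Let $R$ be a column listing a basis of $\mathscr A$, let $m_z=\dim\mathscr A$, and apply $\eta$ to $R$ entrywise. Set

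$$
G_{yv}=[\zeta^{-1}\ \ {-\zeta^{-d-1}}],\qquad G_{zv}=[0\ \ {-\zeta^{-d}\eta(R)}],\qquad G_{zu}=\zeta^{-d-n}R,\qquad G_{yu}=0.
$$

All entries are polynomials in $\zeta^{-1}$ of degree at most $d+n$ without a constant term. One chain of $d+n$ blocks $\zeta^{-1}$ for each of the three inputs gives a stable, strictly proper realization. For rational coefficients, it is computable in polynomial time. By strict properness, every real $\Phi$ belongs to $\mathscr S$. The kernel of $G_{yv}$ is spanned by $\operatorname{col}\{1,\zeta^d\}$, so $k=1$.

The map $\Phi\mapsto\Phi R=\operatorname{col}\{a,b\}$ is a linear bijection from $\mathcal R^{2\times m_z}$ onto $\mathscr A^2$. We have $H(\Phi)=H(0)=0$ exactly when $\Phi R$ is a multiple over $\mathcal F$ of the nonzero vector

$$
(I-\Phi G_{zv})\operatorname{col}\{1,\zeta^d\}=\operatorname{col}\{1+\eta(a),\ \zeta^d+\eta(b)\}.
$$

Equivalently,

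$$
a\,(\zeta^d+\eta(b))=b\,(1+\eta(a)). \tag{A9}
$$

Suppose (A9) holds. Its right side has degree at most $d+n-1+n^2=2d-1$. Hence $\deg a<d$ and $\eta(a)=0$. Then $b=a(\zeta^d+\eta(b))$, and $\deg b\le d+n-1$ forces $a=\sum_iw_i\zeta^{i-1}$ for some $w\in\mathcal R^n$.

Since $\deg(a\,\eta(b))<d$, the coefficient of $\zeta^{d+i-1}$ in $b$ is $w_i$. Thus $\eta(b)=\sum_jw_j\zeta^{nj}$, and

$$
a=\sum_iw_i\zeta^{i-1},\qquad b=\sum_{i,j}w_iw_j\zeta^{i-1+nj}+\sum_iw_i\zeta^{d+i-1}. \tag{A10}
$$

Conversely, in (A10) the polynomial $a$ always lies in $\mathscr A$, while $b\in\mathscr A$ exactly when all $f_r(w)=0$. In that case (A9) holds. Reading $w$ from $a$ is the required linear map, and (A10) gives its polynomial inverse. ◇
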